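# Distributed Quantum Inference without Distributed Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case price of communication constraints in distributed quantum inference. In the model of Doosti, Sweke and Wadhwa, each node holds one copy of an unknown $d$-dimensional state and sends $n_c$ bits and $n_q$ qubits to a central node. Let $K=\max\{d^2/(2^{n_c}4^{n_q}),\,d/2^{n_q}\}$. We prove that *every* testing or identification problem solvable from $k$ copies is solvable with $O(Kk^2)$ nodes. The same holds for estimation in any Hilbert norm, up to a constant factor in accuracy. With purely quantum messages, no shared randomness is needed. The bound is optimal up to constants for every message size with $n_q<\log_2 d$ and every $k\ge C\log d$. A refinement determines the complexity of distributed rank-$r$ tomography, which is $\Theta((rd+Kr^2)/\epsilon^2)$. The classical counterpart of our theorem is proved by reconstructing samples at the central node. We show that this approach fails for quantum states. Once messages are $\log_2\log_2 d+O(1)$ qubits shorter than the state, reconstructing a single copy is as hard as full tomography up to a logarithm, even with unlimited classical communication.

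## 1 Introduction

Doosti, Sweke and Wadhwa [DSW26] introduced a model of quantum inference in which the copies of an unknown state are held by separate nodes, each with a narrow channel to a central node. Their paper and its follow-ups [Che26, CDSW26] determine the cost of this constraint for one problem, state certification.

The classical theory has a result that covers all problems at once. Acharya, Canonne and Tyagi [ACT20] showed that $n_c$-bit messages from an expected $O(d/2^{n_c})$ nodes let the central node generate one exact sample from an unknown distribution on $[d]$. After this *distributed simulation*, any centralized algorithm can be run unchanged. The authors of [DSW26] observe that this primitive appears not to extend to quantum states. They also ask for the complexity of distributed tomography, and for the effect of combining limited quantum communication with unlimited classical communication. Behind these questions is a general one:

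> *If a quantum inference problem needs $k$ copies in one place, how many nodes can it need when the copies are distributed?*

We answer this question up to constant factors for testing and identification. Copies of the state indeed cannot be reconstructed efficiently. A universal reduction exists nevertheless, because one can simulate observables instead of states.

### 1.1 Framework

Throughout, $d=2^n$ with $n\ge2$, $d_c=2^{n_c}$ and $d_q=2^{n_q}$, where $0\le n_q\le n$ and $n_c+n_q\ge1$.

**Definition 1.1** (The $(n_c,n_q,R,0)$ model [DSW26]). Each of $m$ nodes holds one copy of $\rho\in\mathbb C^{d\times d}$ and sends one message of $n_c$ bits and $n_q$ qubits to a central node, which may process all messages jointly. There is no other communication and no shared entanglement. If $R=\mathsf{public}$, all parties share random coins. If $R=\mathsf{private}$, they do not.

Our bounds are expressed through the parameter
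$$K\triangleq\max\Big\{\frac{d^2}{d_c\,d_q^2},\ \frac{d}{d_q}\Big\}.$$

**Definition 1.2** (Inference problems). Let $\mathcal S$ be any set of states and $f$ any function on $\mathcal S$.

1. In an *identification problem*, the goal is to output $f(\rho)$. A *testing problem* is the case in which $f$ takes two values.
2. In an *estimation problem*, $f$ takes values in a real Hilbert space, and the goal is to output a point within distance $\epsilon$ of $f(\rho)$.

Unless stated otherwise, success probability $3/4$ is required for every $\rho\in\mathcal S$.

The number of labels and the dimension of the Hilbert space are unrestricted. The definition covers all property testing problems, exact learning of any discrete class, and estimation of any real functional. Identification is the case of estimation in which the values of $f$ are orthonormal and $\epsilon$ is a small constant.

### 1.2 Our results

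Table 1 compares our results with the classical ones. The first is a universal upper bound.

**Theorem 1.3.** *Every identification problem that can be solved from $k$ copies in the centralized setting can be solved with $O(Kk^2)$ nodes in the $(n_c,n_q,\mathsf{public},0)$ model. If $n_c\le1$, this also holds in the private-coin model. The same statements hold for estimation problems, with accuracy $\epsilon$ replaced by $O(\epsilon)$. All implied constants are absolute.*

The nodes do not need to know which problem is being solved. As one consequence, every such problem with copy complexity $\mathrm{poly}(n)$ still needs only $\mathrm{poly}(n)$ nodes when each message is $O(\log n)$ qubits shorter than the state.

The classical overhead is linear in $k$. The quadratic dependence above is necessary, and so is the factor $K$.

**Theorem 1.4.** *There is an absolute constant $C$ such that, for all $n\ge C$ and $k\ge Cn$, some testing problem is solvable from $k$ copies but requires $\Omega(Kk^2)$ nodes in the $(n_c,n_q,\mathsf{public},0)$ model, for every $n_c$ and every $n_q\le n-1$.*

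The worst-case cost is therefore $\Theta(Kk^2)$. In particular, shortening each message by one qubit raises it from $k$ to $\Theta(k^2)$.

Problems that tolerate white noise have a smaller overhead (Theorem 3.1). This lets us settle distributed tomography in all parameters.

**Theorem 1.5.** *Let $1\le r\le d$, and let $\epsilon$ be at most a small absolute constant. In the $(n_c,n_q,\mathsf{public},0)$ model, the number of nodes needed to learn a state of rank at most $r$ to trace-norm error $\epsilon$ is*
$$\Theta\Big(\frac{rd+Kr^2}{\epsilon^2}\Big).$$

Thus $\log_2 r$ qubits per node, together with $n$ classical bits, already give the centralized rate.

We next turn to simulation. A protocol *simulates a copy* if, for every $\rho$, the central node outputs a register whose state, averaged over all randomness, is within $1/100$ of $\rho$ in trace norm. Tomography achieves this with $O(d^3/d_q)$ nodes when $n_c\ge n$. No method does much better.

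**Theorem 1.6.** *Let $n$ be sufficiently large and $n_q\le n-\log_2n-5$. For every $n_c$, simulating a copy with public coins requires $\Omega\big(d^3/(d_q\log d)\big)$ nodes.*

Finally, Theorem 1.3 cannot be extended to search problems, which may have many unrelated valid answers.

**Theorem 1.7.** *Let $n$ be sufficiently large. There is a search problem solvable from three copies that requires $\Omega(\sqrt d)$ nodes, even with public coins, $n_q=n-1$ and arbitrary $n_c$. Simulating a copy also requires $\Omega(\sqrt d)$ nodes in this setting.*

| | Distributions on $[d]$, $d_c\le d$ [ACT20] | Quantum states, $d_q\le d/2$ |
|---|---|---|
| Any $k$-sample test | $O(kd/d_c)$ | $\Theta(Kk^2)$ in the worst case |
| Learning | $\Theta(d^2/(d_c\epsilon^2))$ | $\Theta((rd+Kr^2)/\epsilon^2)$ |
| Simulating one sample | $O(d/d_c)$ | $\widetilde\Theta(d^3/d_q)$ † |
| Any $O(1)$-sample search problem | $O(d/d_c)$ | $\Omega(\sqrt d)$ in the worst case |

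*Table 1: Numbers of nodes. † is for $n_c\ge n$ and $n_q\le n-\log_2 n-5$.*

### 1.3 Technical overview

#### 1.3.1 Upper bounds

A simulation is a channel from messages to copies. Its adjoint is a unital, completely positive map from observables on a copy to observables on the messages. We drop positivity and ask only for a unital map that does not increase second moments. This property is preserved under tensor products.

A block of $O(K/\lambda)$ messages admits such a map for one copy of $\rho$ mixed with a $\lambda$ fraction of noise. A $k$-copy algorithm does not notice noise of strength $\lambda\approx1/k$, and it needs $k$ blocks. This gives $Kk^2$.

The image of a measurement under our map need not be a measurement. Each coordinate of the answer does become a Hermitian observable with small mean squared error. These observables need not commute, but the pretty good measurement estimates all of them at once, at the cost of a factor of two.

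#### 1.3.2 Lower bounds

At any input state, one message carries total quantum Fisher information $O(d^2/K)$, summed over all directions. Together with the van Trees inequality, this gives the tomography lower bound.

For Theorem 1.4, the task is to detect white noise of strength $\gamma$ added to a state with a hidden kernel. A centralized tester sees a copy land in the kernel after about $1/\gamma$ copies. We show that any compression to dimension $d/2$ almost always erases the kernel. The information per message then drops from order $\gamma$ to order $\gamma^2/K$.

Theorem 1.6 rests on monogamy. To track $\rho$, the output register must respond to perturbations in $d^2$ directions. However, it has at most $2\ln d$ nats of mutual information to share among the independent messages.

### 1.4 Prior work

**Distributed inference.** The classical simulate-and-infer theorem is from [ACT20]. The quantum model is from [DSW26], whose lower bounds assume mixedness-preserving channels. Later work [Che26, CDSW26] removed this assumption. For $n_c+n_q\le n$, [CDSW26] shows that certification needs $\Theta(\sqrt K d/\epsilon^2)$ nodes with public coins, and between $\Omega(Kd/\epsilon^2)$ and $O(Kd\sqrt{\log d}/\epsilon^2)$ with private coins. Our public-coin encoding is the Clifford version of the instrument used there.

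**Estimating observables.** Unbiased inversion of a random measurement is the basis of classical shadows [HKP20]. Wire cutting [PHOW20] also replaces a quantum channel by a non-positive map, but its overhead is exponential in the number of cut wires. Our tensorization step parallels that of maximal correlation [Wit75]. The factor-two property of the pretty good measurement originates with Barnum and Knill [BK02]. Its versions for squared error are due to [MLW25, ABR25], and we include a short proof of the form we need.

**Tomography.** Two endpoints of Theorem 1.5 are known: $\Theta(rd/\epsilon^2)$ for collective measurements [OW16, HHJ+17, SSW25], and $\Theta(r^2d/\epsilon^2)$ for nonadaptive single-copy measurements [GKKT20, HHJ+17, LN22]. Our centralized subroutine is the purification-based estimator of [PSTW25]. Lemma 4.1 extends the Fisher information bounds of [GM00] for measurements and [BHÖ20] for quantizers. Combining the van Trees inequality with operator-norm localization is also the route taken in [NZ26].

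**Monogamy and delayed information.** Our use of mutual information in Theorem 1.6 follows an idea of [BH13]. The problem in Theorem 1.7 is inspired by state discrimination with post-measurement information [BWW08].

### 1.5 Discussion

Our theorems concern the number of nodes. We make no claim about the running time of the central node. For $n_c>1$, our upper bound uses coins shared between each node and the central node. These are unnecessary once $n_c$ exceeds a constant multiple of $n^2$, since a node can then send its own coins. We do not know the private-coin overhead for intermediate $n_c$. It also remains open to remove the logarithm in Theorem 1.6, and to determine the worst-case overhead with shared entanglement.

**Organization.** Section 2 collects background. Section 3 proves the upper bounds. Section 4 proves the Fisher information inequality, and Section 5 proves the lower bounds in Theorems 1.4–1.6. Appendix A proves Theorem 1.7.

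## 2 Preliminaries and notation

We write $\|\cdot\|_p$ for Schatten norms and take inverses on the support. For a state $\sigma$, let $\|X\|_\sigma^2\triangleq\operatorname{tr}(\sigma X^\dagger X)$. Pauli operators are taken to be Hermitian.

Once the public coins are fixed, each node applies an *instrument* $\Phi=\bigoplus_{y\in[d_c]}\Phi_y$. Here each $\Phi_y:\mathbb C^{d\times d}\to\mathbb C^{d_q\times d_q}$ is completely positive, and $\Phi$ preserves trace. In lower bounds that allow arbitrary $n_c$, the node may also send a Kraus index. We can then assume $\Phi_y(X)=W_yXW_y^\dagger$.

We use the median trick in metric spaces: $O(1)$ repetitions raise success probability $2/3$ to any constant below $1$, and at most triple the error.

**Lemma 2.1** (See [Wat18, Chapter 3]). *For $A,B\succeq0$, let $\mathsf B(A,B)^2\triangleq\operatorname{tr}A+\operatorname{tr}B-2\|\sqrt A\sqrt B\|_1$. Then $\mathsf B$ is a metric, $\mathsf B(A,B)^2\le\|A-B\|_1$, and*
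$$\mathsf B(A,B)^2=\max_{\text{POVMs }\Lambda}\sum_x\Big(\sqrt{\operatorname{tr}\Lambda_xA}-\sqrt{\operatorname{tr}\Lambda_xB}\Big)^2.$$
*For states, $\frac12\|A-B\|_1\le\mathsf B(A,B)$, and $\mathsf B^2$ is subadditive under tensor products.*

Let $S=\sum_is_i|i\rangle\langle i|\succeq0$. Let $D$ be Hermitian, with $D_{ij}=0$ whenever $s_i=s_j=0$. Define
$$\mathcal I_S(D)\triangleq\sum_{i,j:\,s_i+s_j>0}\frac{2|D_{ij}|^2}{s_i+s_j}.$$
The quantum Fisher information of a smooth family of states $S_\theta$ is $\mathcal I_{S_\theta}(\partial_\theta S_\theta)$.

**Lemma 2.2** ([BC94] and standard consequences). *$\mathcal I_S(D)$ is the maximum over POVMs of $\sum_x(\operatorname{tr}\Lambda_xD)^2/\operatorname{tr}\Lambda_xS$, where terms with zero denominator are omitted. Quantum Fisher information is additive on product families and does not increase under channels. For a pure family $\psi_\theta$ it is at most $4\|\partial_\theta\psi_\theta\|^2$.*

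**Lemma 2.3** (Van Trees inequality [GL95]). *Let $\theta$ have density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Consider a finite-valued observation whose law is smooth in $\theta$ and has Fisher information $F(\theta)$. Every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge1/(\pi^2+\mathbb EF(\theta))$.*

**Lemma 2.4** ([TWZ25, Hay98]; see [PSTW25, Theorem 1.1 and Section 1.2.1]). *There is a channel that maps $\sigma^{\otimes N}$ to $N$ copies of one uniformly random purification $\psi\in\mathbb C^d\otimes\mathbb C^d$ of $\sigma$. There is a measurement on $\psi^{\otimes N}$ whose outcome is a unit vector $v$ with density proportional to $|\langle v,\psi\rangle|^{2N}$.*

### 2.1 Moment and tail bounds

If $Q$ is a Haar-random projector of rank $s$ and $\tau$ is any state, then
$$\mathbb E\,(\operatorname{tr}\tau Q)^t\le\binom{s+t-1}{t}\Big/\binom{d+t-1}{t}=\prod_{i=s}^{d-1}\Big(1+\frac ti\Big)^{-1}.\tag{2.1}$$
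For pure $\tau$ this is the usual symmetric-subspace identity. The general case follows by convexity.

We also use two standard random matrix facts [Ver18, AGZ10]. A matrix of size at most $d\times d$ with independent centered entries, either standard Gaussian or bounded by $1$, has expected operator norm $O(\sqrt d)$. If the $z_P$ are independent standard Gaussians indexed by the Paulis $P\ne I$, then the traceless GUE matrix $\frac1d\sum_Pz_PP$ has operator norm tending to $2$ in probability.

## 3 Universal upper bound

Let $\mathcal D_p(\rho)\triangleq p\rho+(1-p)I/d$. The public-coin part of Theorem 1.3 and the upper bound in Theorem 1.5 both follow from the next result.

**Theorem 3.1.** *Let $0<p<1$. Suppose that $f(\rho)$ can be estimated to accuracy $\epsilon$, with probability $2/3$ for every $\rho\in\mathcal S$, from $N$ copies of $\mathcal D_p(\rho)$. Then it can be estimated to accuracy $186\epsilon$ in the $(n_c,n_q,\mathsf{public},0)$ model with*
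$$m=O\Big(1+N\cdot\frac{p(1+Kp)}{1-p}\Big)$$
*nodes. The output lies in $f(\mathcal S)$.*

We may assume $n_c+n_q\le n$, because lowering $n_c$ to $n-n_q$ does not change $K$. Every node runs the following algorithm.

> **Algorithm 1** (Public-coin encoding).
> 1. Apply a uniformly random Clifford unitary $U$, independent of those of the other nodes and known to the central node.
> 2. Send the first $n_q$ qubits.
> 3. Measure the next $n_c$ qubits in the computational basis and send the outcome.

### 3.1 Upper bound proof

**Definition 3.2** (Domination). Let $(\omega_\rho)$ and $(\sigma_\rho)$ be two families of finite-dimensional states indexed by $\rho$. We say that $\omega$ *dominates* $\sigma$ if there is a linear map $\mathcal L$, independent of $\rho$, such that for all $\rho$ and all operators $X$,
$$\mathcal L(I)=I,\qquad\mathcal L(X^\dagger)=\mathcal L(X)^\dagger,\qquad\|\mathcal L(X)\|_{\omega_\rho}\le\|X\|_{\sigma_\rho}.$$

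The inequality is required for non-Hermitian $X$ as well. This is what makes it tensorize.

**Lemma 3.3.** *Suppose that $\omega$ dominates $\sigma$, and that $f(\rho)$ can be estimated to accuracy $\epsilon$ with probability $0.99$ from $\sigma_\rho^{\otimes N}$. Then it can be estimated to accuracy $62\epsilon$ with probability $0.9$ from $\omega_\rho^{\otimes N}$, with output in $f(\mathcal S)$.*

**Lemma 3.4.** *Let $\mu=8p(1+Kp)/(1-p)$, and let $\xi\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ be random with mean $\mu$. Let $\omega_\rho$ consist of $\xi$ together with the unitaries and messages of $\xi$ nodes running Algorithm 1. Then $\omega_\rho$ dominates $\mathcal D_p(\rho)$.*

**Lemma 3.5.** *Split the $n$ qubits into registers $A$ and $B$, and let $d_B=\dim B$ and $t\in\mathbb N$. For each Pauli $P$ on $B$, let $t$ nodes measure $P$ and send the resulting sign together with $A$. The joint state of these $td_B^2$ messages dominates*
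$$\sigma_\rho=\Big(1-\frac1t\Big)\rho+\frac1t\,\rho_A\otimes\frac{I}{d_B}.$$

We first derive the theorems and then prove the lemmas.

*Proof of Theorem 3.1.* By the median trick, $N'=O(N)$ copies of $\mathcal D_p(\rho)$ give accuracy $3\epsilon$ with probability $0.99$. Take $m=\lceil10N'\mu\rceil$. The central node draws independent block sizes $\xi_1,\dots,\xi_{N'}$ and groups the messages into blocks of these sizes. By Markov's inequality, it runs out of messages with probability at most $0.1$. Otherwise it applies the measurement given by Lemmas 3.3 and 3.4. It succeeds with probability at least $0.8$. ∎

*Proof of Theorem 1.3.* Take $p=1-1/(20k)$. Then $\mathcal D_p(\rho)^{\otimes k}\succeq0.95\,\rho^{\otimes k}$, so the centralized algorithm succeeds on the noisy copies with probability above $2/3$. Theorem 3.1 gives $m=O(Kk^2)$. For identification, use orthonormal labels and $\epsilon=1/400$.

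If $n_c=1$, apply Lemma 3.5 with $n_q$ qubits in $A$. If $n_c=0$, put $n_q-1$ qubits in $A$ and use the remaining qubit for the sign. In both cases $d_B^2\le4K$. With $t=20k$ we again have $\sigma_\rho^{\otimes k}\succeq0.95\,\rho^{\otimes k}$. By the median trick and Lemma 3.3, it suffices to use $O(k)$ blocks of $O(Kk)$ nodes. ∎

**Remark 3.6.** For $t=2$ we have $\|\sigma_\rho-\sigma_{\rho_0}\|_2\ge\frac12\|\rho-\rho_0\|_2\ge\|\rho-\rho_0\|_1/(2\sqrt d)$. The tester of [BOW19] detects Hilbert–Schmidt distance $\eta$ with $O(1/\eta^2)$ copies. Hence private-coin certification with $n_c=0$ takes $O(d^3/(4^{n_q}\epsilon^2))$ nodes, matching the lower bound of [CDSW26].

### 3.2 Proof of Lemma 3.3

**Tensorization.** Fix $\rho$ and a basis $(X_a)$ of the operators on the space of $\sigma_\rho$. Consider the Gram matrices
$$G_{ab}=\operatorname{tr}\big(\omega_\rho\mathcal L(X_a)^\dagger\mathcal L(X_b)\big),\qquad G'_{ab}=\operatorname{tr}(\sigma_\rho X_a^\dagger X_b).$$
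Domination says that $0\preceq G\preceq G'$. Hence $G^{\otimes N}\preceq G'^{\otimes N}$, so $\omega^{\otimes N}$ dominates $\sigma^{\otimes N}$ through $\mathcal L^{\otimes N}$. We may therefore take $N=1$.

**A bounded loss.** States whose $f$-values are pairwise more than $2\epsilon$ apart can be told apart from $\sigma_\rho$ with probability $0.99$. Their number is thus at most the dimension of $\sigma_\rho$ divided by $0.99$. Choose a maximal set $c_1,\dots,c_L\in f(\mathcal S)$ with this separation. For each $\rho$, fix $j(\rho)$ with $\|c_{j(\rho)}-f(\rho)\|\le2\epsilon$. Rounding the given estimate to the nearest $c_a$ yields a POVM $(M_a)_{a\in[L]}$ whose outcome satisfies $\|c_a-c_{j(\rho)}\|\le6\epsilon$ with probability $0.99$.

The Gaussian kernel on a Hilbert space is positive semidefinite. So there are unit vectors $v_a\in\mathbb R^L$ with $\langle v_a,v_b\rangle=\exp(-\|c_a-c_b\|^2/(60\epsilon)^2)$. For every $\rho$,
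$$\sum_a\operatorname{tr}(M_a\sigma_\rho)\,\|v_a-v_{j(\rho)}\|^2\le0.02+0.02.$$
For each coordinate $\ell$, define the Hermitian operator $H_\ell=\mathcal L(\sum_av_{a,\ell}M_a)$. Kadison's inequality gives $(\sum_ax_aM_a)^2\preceq\sum_ax_a^2M_a$ for real $x_a$. Apply it with $x_a=v_{a,\ell}-v_{j(\rho),\ell}$. Unitality and domination then give
$$\sum_\ell\big\|H_\ell-v_{j(\rho),\ell}I\big\|_{\omega_\rho}^2\le0.04.\tag{3.1}$$

**One measurement for all coordinates.** Let $w$ be a finitely supported prior on $\mathcal S$, and let $\bar\omega=\sum_\rho w_\rho\omega_\rho$. The pretty good measurement has elements $w_{\rho'}\bar\omega^{-1/2}\omega_{\rho'}\bar\omega^{-1/2}$. Its outcome $\rho'$ has marginal law $w$.

For a real function $g$, put $Y=\sum_\rho w_\rho g(\rho)\omega_\rho$. Then
$$\mathbb E\,(g(\rho)-g(\rho'))^2=2\,\mathbb Eg^2-2\|\bar\omega^{-1/4}Y\bar\omega^{-1/4}\|_2^2.$$
For every Hermitian $H$, the Cauchy–Schwarz inequality gives
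$$2\operatorname{tr}(YH)\le\|\bar\omega^{-1/4}Y\bar\omega^{-1/4}\|_2^2+\|\bar\omega^{1/4}H\bar\omega^{1/4}\|_2^2,\qquad\|\bar\omega^{1/4}H\bar\omega^{1/4}\|_2^2\le\operatorname{tr}(\bar\omega H^2).$$
Together these show that $\mathbb E(g(\rho)-g(\rho'))^2\le2\,\mathbb E\|H-g(\rho)I\|_{\omega_\rho}^2$.

The measurement does not depend on $g$ or $H$. We may therefore take $g(\rho)=v_{j(\rho),\ell}$ and $H=H_\ell$, and sum over $\ell$. By (3.1), the output $a=j(\rho')$ satisfies $\mathbb E\|v_a-v_{j(\rho)}\|^2\le0.08$.

POVMs with outcomes in $[L]$ form a compact convex set, and the expected loss is affine in both the POVM and the prior. By the minimax theorem, a single POVM has expected loss at most $0.08$ for every $\rho$. The loss exceeds $2(1-1/e)>1$ whenever $\|c_a-c_{j(\rho)}\|>60\epsilon$. By Markov's inequality, $c_a$ is within $62\epsilon$ of $f(\rho)$ with probability at least $0.9$. ∎

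### 3.3 Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* Let $g=d_cd_q^2=d^2/K\ge2$. Consider the $g$ Paulis that are arbitrary on the transmitted qubits, diagonal on the measured qubits, and trivial on the rest. Let $G$ be their conjugates under $P\mapsto U^\dagger PU$, up to sign. The span of $G$ is an algebra. Given $U$, it is naturally identified with the operators on the message that are diagonal in the classical register. This identification preserves products, adjoints and expectations.

The Clifford group is transitive on non-identity Paulis up to sign. It is also transitive on ordered pairs of distinct non-identity Paulis with a given commutation relation. Hence a non-identity Pauli lies in $G$ with probability $q=\frac{g-1}{d^2-1}\ge\frac1{2K}$. The set $G$ contains $g(g-d_c)/2$ ordered anticommuting pairs. So an anticommuting pair and a commuting pair lie in $G$ with respective probabilities
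$$q_-=\frac{g(g-d_c)}{d^2(d^2-1)},\qquad q_+=\frac{(g-1)(g-4)+g(d_c-1)}{(d^2-1)(d^2-4)}.$$
Since $g\le d^2$ and $(d^2-1)(d^2-4)\ge d^4/2$,
$$K^{-2}(1-d_q^{-2})\le q_-\le K^{-2},\qquad q_+\le K^{-2}(1+2d_q^{-2}).\tag{3.2}$$

Write $X=xI+X_0$ with $X_0=\sum_{P\ne I}x_PP$. Put
$$a=\|X_0\|_\rho^2,\qquad b=\|X_0\|_{I/d}^2=\sum_{P\neq I}|x_P|^2,\qquad\widehat X=q^{-1}\sum_{P\in G\setminus\{I\}}x_PP.$$
We regard $\widehat X$ as an operator on the pair ($U$, message). Its mean is $\operatorname{tr}(\rho X_0)$. Separating equal, commuting and anticommuting pairs gives
$$q^2\,\mathbb E_U\big[\widehat X^\dagger\widehat X\big]=(q-q_+)\,bI+\frac{q_++q_-}2X_0^\dagger X_0+\frac{q_+-q_-}2X_0X_0^\dagger.$$
We have $\operatorname{tr}(\rho X_0X_0^\dagger)\le db$ and $d/d_q^2\le K$. By (3.2),
$$\mathbb E_U\operatorname{tr}(\rho\widehat X^\dagger\widehat X)\le2Kb+8a+6d_q^{-2}db\le8(a+Kb).$$

Now define $\mathcal L(X)=xI+\frac p\mu\sum_{i=1}^\xi\widehat X^{(i)}$, where $\widehat X^{(i)}$ acts on the $i$th message. This map is unital and preserves adjoints. The messages are independent, $\mathbb E\,\xi(\xi-1)\le\mu^2$, and $|\operatorname{tr}\rho X_0|^2\le a$. Hence
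$$\|\mathcal L(X_0)\|_{\omega_\rho}^2\le\frac{8p^2}\mu(a+Kb)+p^2a\le pa+(1-p)b=\|X_0\|_{\mathcal D_p(\rho)}^2.$$
Passing from $X_0$ to $X$ adds $|x|^2+2p\operatorname{Re}(\bar x\operatorname{tr}\rho X_0)$ to both sides. ∎

*Proof of Lemma 3.5.* Write $X=\sum_PX_P\otimes P$ over the Paulis on $B$. Let $\eta_I=1$, and let $\eta_P=1-1/t$ for $P\ne I$. If node $i$ measures $P_i$ and obtains the sign $y_i$, define
$$\mathcal L(X)=\frac1t\sum_i\eta_{P_i}\,y_i\,X_{P_i}^{(i)}.$$
This map is unital and preserves adjoints. The mean of $\mathcal L(X)$ is $c=\operatorname{tr}(\sigma_\rho X)$. Replacing $X$ by $X-cI$ lowers both squared norms by $|c|^2$, so we may assume $c=0$. The second moment is then a sum of variances of independent terms, and
$$\|\mathcal L(X)\|_{\omega_\rho}^2\le\frac1t\sum_P\operatorname{tr}(\rho_AX_P^\dagger X_P)=\frac1t\|X\|^2_{\rho_A\otimes I/d_B}\le\|X\|_{\sigma_\rho}^2.\qquad∎$$

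### 3.4 Tomography upper bound

*Proof of the upper bound in Theorem 1.5.* Take $p=r/(2d)$ and $\sigma=\mathcal D_p(\rho)$. We first estimate $\rho$ from $N\ge d^2$ copies of $\sigma$.

Apply Lemma 2.4 and condition on the purification $\psi$. Multiply the outcome $v$ by the square root of an independent $\mathrm{Gamma}(N+d^2)$ variable. The resulting vector $Y$ has density proportional to $|\langle\psi,Y\rangle|^{2N}e^{-\|Y\|^2}$. Thus $|\langle\psi,Y\rangle|^2\sim\mathrm{Gamma}(N+1)$, and the component of $Y$ orthogonal to $\psi$ is standard complex Gaussian.

Add and subtract an independent Gaussian multiple of $\psi$, and view vectors as $d\times d$ matrices. This gives $Y=\tau\psi+Z$, where $\psi\psi^\dagger=\sigma$ and $Z$ has independent standard complex Gaussian entries. With probability $0.9$, we have $|\tau|^2=N\pm O(\sqrt N)$ and $\|Z\|_\infty=O(\sqrt d)$.

Let $\|\cdot\|_*$ be the Euclidean norm of the $\min(2r,d)$ largest singular values, which is a unitarily invariant norm. The corresponding eigenvalues of $\sigma$ sum to at most $p+2r/d=5p$. So $\|\sigma\|_*\le5p$ and $\|\psi\|_*\le\sqrt{5p}$. Expanding $YY^\dagger$ gives
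$$\Big\|\frac{YY^\dagger}N-\sigma\Big\|_*=O\Big(\frac p{\sqrt N}+\sqrt{\frac{pd}N}+\frac{\sqrt r\,d}N\Big)=O\Big(\frac{pd}{\sqrt{rN}}\Big).$$
Output the state $\hat\rho$ of rank at most $r$ that minimizes $\|YY^\dagger/N-\mathcal D_p(\hat\rho)\|_*$. Since $\hat\rho-\rho$ has rank at most $2r$, the triangle inequality gives $\|\hat\rho-\rho\|_2=O(d/\sqrt{rN})$. This is at most $\epsilon/(186\sqrt{2r})$ for some $N=O(d^2/\epsilon^2)$.

Apply Theorem 3.1 with $f(\rho)=\rho$ and the Hilbert–Schmidt norm. The output has rank at most $r$ and error at most $\epsilon/\sqrt{2r}$, so its trace-norm error is at most $\epsilon$. The number of nodes is $O(Np(1+Kp))=O((rd+Kr^2)/\epsilon^2)$. ∎

## 4 Lower bound framework

The parameter $K$ enters our lower bounds through one inequality. It holds for every instrument and at every input state.

**Lemma 4.1.** *Let $\rho=VV^\dagger$ be a state with $V\in\mathbb C^{d\times r}$. Let $(E_e)$ be Hilbert–Schmidt orthonormal in $\mathbb C^{d\times r}$. Every instrument $\Phi$ with message dimensions $(d_c,d_q)$ satisfies*
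$$\sum_e\mathcal I_{\Phi(\rho)}\big(\Phi(E_eV^\dagger+VE_e^\dagger)\big)\le\frac{8d^2}K.$$

*Proof.* For each $y$, work in an eigenbasis of $\Phi_y(\rho)$, with eigenvalues $s_{y,i}$. A Stinespring dilation gives operators $W_{y,i}$ such that
$$\langle i|\Phi_y(X)|j\rangle=\operatorname{tr}(W_{y,i}XW_{y,j}^\dagger),\qquad\sum_{y,i}W_{y,i}^\dagger W_{y,i}=I.$$
In particular, $s_{y,j}=\|W_{y,j}V\|_2^2$.

The $(i,j)$ entry of $\Phi_y(E_eV^\dagger)$ is $\langle W_{y,i}^\dagger W_{y,j}V,E_e\rangle$, and $\Phi_y(VE_e^\dagger)$ is the adjoint of this matrix. By $|u+v|^2\le2|u|^2+2|v|^2$ and Bessel's inequality, the sum in the lemma is at most
$$8\sum_y\sum_{i,j:\,s_{y,i}+s_{y,j}>0}\frac{\|W_{y,i}^\dagger W_{y,j}V\|_2^2}{s_{y,i}+s_{y,j}}\le8d_q\sum_{y,i}\|W_{y,i}\|_\infty^2.$$
The last sum has $d_cd_q$ terms, each at most $1$. It is also at most $\sum_{y,i}\|W_{y,i}\|_2^2=d$. Finally, $d_q\min\{d_cd_q,d\}=d^2/K$. ∎

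## 5 Lower bounds

### 5.1 The quadratic overhead is necessary

Let $s=d/64$ and $\gamma=256/k$. For a projector $Q$ of rank $s$, define
$$\rho_Q=\frac{I-Q}{d-s},\qquad\rho_Q'=(1-\gamma)\rho_Q+\gamma\frac Id.$$

**Lemma 5.1.** *Let $d$ be sufficiently large and $d_q\le d/2$. For every instrument $\Phi$ and Haar-random $Q$,*
$$\mathbb E_Q\,\mathsf B\big(\Phi(\rho_Q),\Phi(\rho_Q')\big)^2\le31\gamma^2/K.$$

We prove the lemma in Section 5.2. To keep the centralized complexity small, we restrict $Q$ to a finite family.

*Proof of Theorem 1.4.* Draw $L=(dk)^{10}$ independent Haar-random projectors $Q_1,\dots,Q_L$. The problem is to accept every $\rho_{Q_b}$ and reject every $\rho'_{Q_b}$. We show that each of the two required bounds holds with probability at least $0.9$ over this choice.

**The centralized upper bound.** By (2.1),
$$\mathbb E\sum_{a\ne b}\big(\operatorname{tr}(I-Q_a)\rho'_{Q_b}\big)^k\le L^2(1+k/d)^{-d/64}.$$
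For $k\le d$, the right side is at most $d^{40}2^{-k/64}$. For $k>d$, it is at most $d^{40}2^{20-d/64}$, since $dk\le d^2(1+k/d)$. Both bounds are below $10^{-3}$ when $C$ is large. So with probability at least $0.9$, the sum is at most $0.01$.

Put $A=\sum_a(I-Q_a)^{\otimes k}$, and accept according to the effect $T=I-\frac14(A+\frac14I)^{-1}$. The state $\rho_{Q_b}^{\otimes k}$ is supported on the projector $(I-Q_b)^{\otimes k}\preceq A$. Since inversion reverses the operator order, this state is accepted with probability at least $4/5$. On the other hand, $T\preceq4A$ and $\operatorname{tr}(I-Q_b)\rho'_{Q_b}=1-4/k$. So $\rho_{Q_b}'^{\otimes k}$ is accepted with probability at most $4(e^{-4}+0.01)<1/4$.

**The distributed lower bound.** Consider all completely positive maps $\Gamma$ into dimension $d/2$ with $\operatorname{tr}\Gamma(I/d)=1$. Put $h(\Gamma,Q)=\mathsf B(\Gamma(\rho_Q),\Gamma(\rho_Q'))^2$. Both inputs are at most $2I/d$, so $0\le h\le4$.

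If the Choi states of two such maps are within $\zeta$ in trace norm, then their outputs on these inputs are within $2\zeta$. By Lemma 2.1, their values of $h$ differ by at most $12\sqrt\zeta$. Take $\eta=(dk)^{-2}$ and $\zeta=(\eta/36)^2$. The Choi states have a $\zeta$-net of size at most $(3/\zeta)^{d^4}$. Apply Hoeffding's inequality with deviation $\eta/3$ at each net point. Since $L\eta^2=(dk)^6$, a union bound shows that with probability at least $0.9$,
$$\frac1L\sum_bh(\Gamma,Q_b)\le\mathbb E_Qh(\Gamma,Q)+\eta\qquad\text{for all }\Gamma.$$

Every instrument has the form $\bigoplus_yw_y\Gamma_y$ for a probability vector $w$. Moreover, $\mathsf B^2$ is homogeneous and additive over direct sums. By Lemma 5.1 and $\eta\le\gamma^2/K$, every instrument satisfies
$$\frac1L\sum_b\mathsf B\big(\Phi(\rho_{Q_b}),\Phi(\rho'_{Q_b})\big)^2\le32\gamma^2/K.$$

Choose $b$ uniformly. Given $b$ and the public coins, the messages form a product state under either hypothesis. For a successful protocol, the trace distance between these two product states must be at least $1/2$ on average. Lemma 2.1 and Jensen's inequality give $1/4\le32m\gamma^2/K$. Thus $m=\Omega(Kk^2)$. ∎

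### 5.2 Proof of Lemma 5.1

Let $\Delta=I/d-\rho_Q$, so that $\rho_Q'-\rho_Q=\gamma\Delta$ and $-I/d\preceq\Delta\preceq I/d$. For each $y$ with $\Phi_y\ne0$, put
$$S_y=\Phi_y(I/d),\qquad F_y=\mathcal I_{S_y}(\Phi_y(\Delta)),\qquad\lambda_y=\big\|S_y^{-1/2}\Phi_y(Q/d)S_y^{-1/2}\big\|_\infty.$$
Then $\Phi_y(\rho_Q)\succeq(1-\lambda_y)S_y$. We will see that $\lambda_y<1$ almost surely. Lemmas 2.1 and 2.2, together with $(\sqrt u-\sqrt v)^2\le(u-v)^2/u$, give
$$\mathsf B\big(\Phi(\rho_Q),\Phi(\rho_Q')\big)^2\le\gamma^2\sum_y\frac{F_y}{1-\lambda_y}.\tag{5.1}$$

**The numerators.** Since $-S_y\preceq\Phi_y(\Delta)\preceq S_y$, Lemma 2.2 gives $F_y\le\operatorname{tr}S_y$. The law of $\Delta$ is unitarily invariant, so its covariance is scalar on the traceless Hermitian matrices. Let $(H_e)$ be an orthonormal basis of that space. Lemma 4.1 with $V=I/\sqrt d$ gives
$$\mathbb E\sum_yF_y=\frac{\|\Delta\|_2^2}{d^2-1}\sum_e\mathcal I_{\Phi(I/d)}(\Phi(H_e))\le\frac1{d(d^2-1)}\cdot\frac{2d^3}K\le\frac3K.\tag{5.2}$$

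**The denominators.** Fix $y$. The map $\Psi(X)=S_y^{-1/2}\Phi_y(X/d)S_y^{-1/2}$ is positive and unital into a space of dimension $d'\le d/2$. For a Haar-random unit vector $v$ in that space,
$$\lambda_y^t\le\operatorname{tr}\big(\Psi(Q)^{\otimes t}\Pi_{\rm sym}\big)=\binom{d'+t-1}t\,\mathbb E_v\langle v|\Psi(Q)|v\rangle^t.$$
For fixed $v$, the functional $\langle v|\Psi(\cdot)|v\rangle$ is given by a state. Hence (2.1) yields
$$\mathbb E\lambda_y^t\le\frac{\prod_{i=1}^{s-1}(1+t/i)}{\prod_{i=d/2}^{d-1}(1+t/i)}\le\frac{(e(1+t/s))^s}{(1+t/d)^{d/2}}\le(64e)^{d/64}(1+t/d)^{-31d/64}.$$
Since $(64e)^{1/64}<2^{1/8}$, this is at most $(1+t/d)^{-d/3}$ for $t\ge d$. Comparison with an integral gives $\sum_{t\ge d}\mathbb E\lambda_y^t\le8\cdot2^{-d/3}$.

Let $R_y=2^{d/6}\sum_{t\ge d}\lambda_y^t$, so that $\mathbb ER_y\le8\cdot2^{-d/6}$. If $\lambda_y\le2^{-1/6}$, then $(1-\lambda_y)^{-1}\le10$. Otherwise $(1-\lambda_y)^{-1}=\lambda_y^{-d}\sum_{t\ge d}\lambda_y^t\le R_y$. Using (5.2) and $\sum_y\operatorname{tr}S_y=1$, the expectation of (5.1) is at most
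$$\gamma^2\,\mathbb E\sum_y\big(10F_y+R_y\operatorname{tr}S_y\big)\le\gamma^2\Big(\frac{30}K+8\cdot2^{-d/6}\Big).$$
As $K\le d^2$, this is at most $31\gamma^2/K$ for large $d$. ∎

### 5.3 Tomography lower bound

*Proof of the lower bound in Theorem 1.5.* We may assume $r\le d/2$. At the cost of constant factors in $m$ and $\epsilon$, we may also assume that the protocol has finitely many outputs and succeeds with probability $0.999$.

Let $z\in[-1,1]^{(d-r)\times r}$ have independent entries with the density of Lemma 2.3. There are $L=r(d-r)\ge rd/2$ entries. For a large constant $C_1$, and $\epsilon\le1/C_1$, set
$$\alpha=\frac{C_1\epsilon}{\sqrt d},\qquad V_z=\begin{pmatrix}I_r\\ \alpha z\end{pmatrix},\qquad\nu_z=\|V_z\|_2^2\in[r,2r],\qquad\rho_z=\frac{V_zV_z^\dagger}{\nu_z}.$$

**A successful protocol estimates $z$.** For an absolute constant $C_2$, the set $\mathcal G$ of parameters with $\|z\|_\infty\le C_2\sqrt d$ has probability at least $0.999$. Let $\hat z\in\mathcal G$ minimize the trace distance from $\rho_{\hat z}$ to the protocol's output. With probability $0.998$, we have $z\in\mathcal G$ and $\|\rho_z-\rho_{\hat z}\|_1\le2\epsilon$. The upper-left and lower-left blocks then give
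$$r|\nu_z^{-1}-\nu_{\hat z}^{-1}|\le2\epsilon,\qquad\alpha\|z/\nu_z-\hat z/\nu_{\hat z}\|_1\le2\epsilon.$$
Since $\alpha\|\hat z\|_1\le\alpha r\sqrt d\le r$, these imply $\|z-\hat z\|_1\le8r\epsilon/\alpha$. Therefore
$$\|z-\hat z\|_2^2\le\|z-\hat z\|_\infty\|z-\hat z\|_1\le32(C_2/C_1)L.$$
On the remaining event, $\|z-\hat z\|_2^2\le4L$. For large $C_1$, we obtain $\mathbb E\|z-\hat z\|_2^2\le L/(2\pi^2)$.

Let $\bar F$ be the Fisher information of the output about one entry of $z$, given the other entries and the coins, averaged over the entries, the prior and the coins. Lemma 2.3 and Jensen's inequality give $\mathbb E\|z-\hat z\|_2^2\ge L/(\pi^2+\bar F)$. Hence $\bar F\ge\pi^2$.

**The messages carry little information.** Let $E_e$ be the matrix unit at the position of the entry $z_e$ in $V_z$. Put $V=V_z/\sqrt{\nu_z}$ and $D_e=E_eV^\dagger+VE_e^\dagger$. Then
$$\partial_e\rho_z=\frac\alpha{\sqrt{\nu_z}}\big(D_e-\operatorname{tr}(D_e)\rho_z\big).$$
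For any state $S$, we have $\mathcal I_S(D-\operatorname{tr}(D)S)=\mathcal I_S(D)-(\operatorname{tr}D)^2$. By Lemma 4.1, the quantum Fisher information of one message, summed over $e$, is at most $8\alpha^2d^2/(rK)$. For each $e$ it is also at most $4\alpha^2/r$, by Lemma 2.2 applied to the purification $V$. Additivity over the nodes gives
$$\pi^2\le\bar F\le m\,\frac{C_1^2\epsilon^2}{rd}\min\Big\{4,\frac{16d}{Kr}\Big\}.$$
Thus $m=\Omega((rd+Kr^2)/\epsilon^2)$. ∎

### 5.4 Distributed simulation lower bound

For fixed coins, the output state is $\tau(\rho)=\mathcal R\big(\bigotimes_i\Phi_i(\rho)\big)$ for some channel $\mathcal R$. We measure its total response to perturbations of $\rho$ by
$$\operatorname{div}\tau(\rho)\triangleq\sum_{P\ne I}\frac{\partial}{\partial t}\operatorname{tr}\big(P\,\tau(\rho+tP/d)\big)\Big|_{t=0}.$$
A perfect simulation would have divergence $d^2-1$.

**Lemma 5.2.** *Let $M=2dd_q$. If $\rho\succeq I/(2d)$, then $\operatorname{div}\tau(\rho)\le2\sqrt{Mm\ln d}+4M\ln d$.*

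*Proof of Theorem 1.6.* Let $G=\frac1d\sum_{P\ne I}z_PP$, with independent standard Gaussians $z_P$, and let $\rho_z=(I+G/8)/d$. Define the cutoff $\chi(z)=\min\{1,\max\{0,4-\|G\|_\infty\}\}$. On its support, $\rho_z$ is a state and $\rho_z\succeq I/(2d)$.

Averaging over $z$ and the coins, the simulation guarantee gives
$$\mathbb E\big[\chi\operatorname{tr}(G\,\tau(\rho_z))\big]\ge\mathbb E\Big[\chi\frac{\operatorname{tr}G^2}{8d}\Big]-\frac4{100}=0.085-o(1).$$
Fix coins for which this lower bound holds. Gaussian integration by parts gives
$$\mathbb E\big[\chi\operatorname{tr}(G\,\tau(\rho_z))\big]=\frac{\mathbb E[\chi\operatorname{div}\tau(\rho_z)]}{8d^2}+\frac1d\sum_{P\ne I}\mathbb E\Big[\frac{\partial\chi}{\partial z_P}\operatorname{tr}(P\,\tau(\rho_z))\Big].$$
Each derivative of $\chi$ has absolute value at most $1/d$ and vanishes unless $3\le\|G\|_\infty\le4$. The last term is therefore $o(1)$. So some $\rho\succeq I/(2d)$ has $\operatorname{div}\tau(\rho)\ge d^2/2$.

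The hypothesis on $n_q$ gives $4M\ln d\le d^2/4$. Lemma 5.2 now implies $m\ge d^3/(128\,d_q\ln d)$. ∎

*Proof of Lemma 5.2.* Put $\sigma_i=\Phi_i(\rho)$, $\sigma=\bigotimes_i\sigma_i$ and $E_{ab}=|a\rangle\langle b|$. On the messages and an additional $d$-dimensional register $O$, define
$$\Omega=\sum_{a,b}\sigma^{1/2}\mathcal R^*(E_{ab})\sigma^{1/2}\otimes E_{ab},\qquad H_i=\sum_{a,b}\sigma_i^{-1/2}\Phi_i(E_{ab})\sigma_i^{-1/2}\otimes E_{ab}.$$
Since $\mathcal R^*$ is unital and completely positive, $\Omega$ is a state whose marginal on the messages is $\sigma$.

Let $\mathcal N_i$ be the channel from the input of node $i$ to the output, with all other inputs fixed to $\rho$. Then
$$\operatorname{tr}(\Omega H_i)=\sum_{a,b}\operatorname{tr}\big(E_{ab}\mathcal N_i(E_{ba})\big)=1+\frac1d\sum_{P\ne I}\operatorname{tr}\big(P\mathcal N_i(P)\big).$$
By the product rule, $\operatorname{div}\tau(\rho)=\sum_i(\operatorname{tr}(\Omega H_i)-1)$.

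We may assume that each outcome $y$ of node $i$ has one Kraus operator $W_y$. The block of $H_i$ at $y$ is then positive of rank one, with norm $\operatorname{tr}\big((W_y\rho W_y^\dagger)^{-1}W_yW_y^\dagger\big)\le2dd_q$. Thus $H_i/M$ is an effect. Let $u_i$ be its probability in $\Omega$. Because $\Phi_i$ preserves trace, its probability in the product state $\sigma_i\otimes\Omega_O$ is exactly $1/M$.

Let $J_i$ be the mutual information, in nats, between message $i$ and $O$ in $\Omega$. If $u_i\ge1/M$, then data processing and the standard lower bound on binary relative entropy give $J_i\ge(u_i-1/M)^2/(2u_i)$. Hence, in all cases,
$$\operatorname{tr}(\Omega H_i)-1=Mu_i-1\le\sqrt{2MJ_i}+2MJ_i.$$
The messages have a product marginal. By strong subadditivity, $\sum_iJ_i$ is at most the mutual information between $O$ and all the messages, which is at most $2\ln d$. Summing over $i$ and applying the Cauchy–Schwarz inequality proves the lemma. ∎

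## Appendix A. An exponential separation for search

*Proof of Theorem 1.7.* Choose a prime $\ell\in[0.9d,0.95d]$, and write $\mathbb C^d=\mathbb C^\ell\oplus\mathbb C^{d-\ell}$. The space $\mathbb C^\ell$ has $\ell+1$ mutually unbiased bases $(e^b_x)_{x\in[\ell]}$, whose union is a projective $2$-design [KR05]. For $b\in[d-\ell]$ and $S\subset[\ell]$ of size $\lceil\ell/100\rceil$, define
$$\rho_{b,S}=\frac1{2|S|}\sum_{x\in S}|e^b_x\rangle\langle e^b_x|\ \oplus\ \frac12|b\rangle\langle b|.$$
The task is to output an element of $S$.

Given three copies, measure which summand each one occupies. With probability $3/4$ both summands occur. In that case, read $b$ from one copy and measure another in basis $b$.

We show that distributed success probability $2/3$ requires $m=\Omega(\sqrt d)$. Draw $b$ and $S$ uniformly, fix the coins, and reveal $b$ to the central node. We may give every node a vector $e^b_{x_i}$, with $x_i$ uniform in $S$, because the central node can generate the messages for the input $|b\rangle$ itself.

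Up to total variation distance $m^2/|S|$, we may instead draw the $x_i$ independently and uniformly from $[\ell]$, and then draw $S$ as a uniform superset. Indeed, the two laws agree conditioned on the $x_i$ being distinct. Under the new law, an output $\hat x\notin\{x_1,\dots,x_m\}$ lies in $S$ with probability at most $|S|/\ell$. It remains to bound $\sum_i\Pr[\hat x=x_i]$.

Restrict the instruments to $\mathbb C^\ell$, with one Kraus operator $W_y$ per outcome. Let $\Pi_y$ project onto the row space of $W_y$, which has dimension at most $d/2\le5\ell/9$. Call $(y,x)$ *heavy* if $\langle e_x^b|\Pi_y|e_x^b\rangle>\kappa\triangleq0.6$.

For a uniform vector $e$ from the design, $\langle e|\Pi_y|e\rangle$ has mean at most $5/9$ and variance $O(1/\ell)$. Also $\mathbb E\|W_ye\|^4\le2(\|W_y\|_2^2/\ell)^2$. By the Chebyshev and Cauchy–Schwarz inequalities, the probability that a given node produces a heavy pair is at most
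$$\sum_y\frac{\|W_y\|_2^2}\ell\cdot O(\ell^{-1/2})=O(d^{-1/2}).$$
Restricting to the bases $b\in[d-\ell]$ increases this by a factor of at most $20$.

Now fix $b$. Let $\sigma_i=\bigoplus_yW_yW_y^\dagger/\ell$ be the average message of node $i$, and let $\sigma=\bigotimes_i\sigma_i$. Let $\omega_{i,x}$ be the message of node $i$ on input $e_x^b$, with the heavy blocks set to zero. Define
$$T_{i,x}=\ell^{-1}\sigma_i^{-1/2}\omega_{i,x}\sigma_i^{-1/2}.$$
Each nonzero block of $T_{i,x}$ has norm $\langle e_x^b|\Pi_y|e_x^b\rangle$. So $0\preceq T_{i,x}\preceq\kappa I$, and $\operatorname{tr}(\sigma_iT_{i,x})\le1/\ell$.

Numbers $t_i\in[0,\kappa]$ with sum $u\ge\kappa$ satisfy $\sum_{i\ne j}t_it_j\ge u(u-\kappa)\ge\kappa(u-\kappa)$. The operators $T_{i,x}$ for different $i$ commute, so
$$\sum_iT_{i,x}\preceq\kappa I+\kappa^{-1}\sum_{i\ne j}T_{i,x}T_{j,x}.$$
Let $(\Lambda_x)$ be the central node's POVM, and put $\Omega_x=\sigma^{1/2}\Lambda_x\sigma^{1/2}$. These operators sum to $\sigma$. The contribution of non-heavy pairs to $\sum_i\Pr[\hat x=x_i]$ is
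$$\sum_x\operatorname{tr}\Big(\Omega_x\sum_iT_{i,x}\Big)\le\kappa+\kappa^{-1}\sum_x\sum_{i\ne j}\operatorname{tr}(\sigma T_{i,x}T_{j,x})\le\kappa+\frac{m^2}{\kappa\ell}.$$
The total success probability is thus at most $0.62+O(m/\sqrt d+m^2/d)$. Success probability $2/3$ forces $m=\Omega(\sqrt d)$.

Finally, three independent runs of a simulation protocol solve this problem with probability at least $3/4-3/200>2/3$. This gives the second statement. ∎

## References

- [ABR25] F. Albarelli, D. Branford, J. Rubio. Measurement incompatibility in Bayesian multiparameter quantum estimation. arXiv:2511.16645.
- [ACT20] J. Acharya, C. Canonne, H. Tyagi. Inference under information constraints I and II. *IEEE Trans. Inf. Theory*, 2020.
- [AGZ10] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
- [BC94] S. Braunstein, C. Caves. Statistical distance and the geometry of quantum states. *Phys. Rev. Lett.*, 1994.
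- [BH13] F. Brandão, A. Harrow. Product-state approximations to quantum ground states. STOC 2013.
- [BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- [BK02] H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *J. Math. Phys.*, 2002.
- [BOW19] C. Bădescu, R. O'Donnell, J. Wright. Quantum state certification. STOC 2019.
- [BWW08] M. Ballester, S. Wehner, A. Winter. State discrimination with post-measurement information. *IEEE Trans. Inf. Theory*, 2008.
- [CDSW26] K. Chen, M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864.
- [Che26] K. Chen. Distributed property testing with (quantum) carrier pigeons: tight bounds on state certification. arXiv:2606.31753.
- [DSW26] M. Doosti, R. Sweke, C. Wadhwa. Distributed quantum property testing with communication constraints. arXiv:2604.05962.
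- [GKKT20] M. Guţă, J. Kahn, R. Kueng, J. Tropp. Fast state tomography with optimal error bounds. *J. Phys. A*, 2020.
- [GL95] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- [GM00] R. Gill, S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.
- [Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *J. Phys. A*, 1998.
- [HHJ+17] J. Haah, A. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory*, 2017.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
- [KR05] A. Klappenecker, M. Rötteler. Mutually unbiased bases are complex projective 2-designs. ISIT 2005.
- [LN22] A. Lowe, A. Nayak. Lower bounds for learning quantum states with single-copy measurements. Preprint, 2022.
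- [MLW25] H. Mishra, L. Lami, M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. arXiv:2505.20447.
- [NZ26] A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.
- [OW16] R. O'Donnell, J. Wright. Efficient quantum tomography. STOC 2016.
- [PHOW20] T. Peng, A. Harrow, M. Ozols, X. Wu. Simulating large quantum circuits on a small quantum computer. *Phys. Rev. Lett.*, 2020.
- [PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.
- [SSW25] T. Scharnhorst, J. Spilecki, J. Wright. Optimal lower bounds for quantum state tomography. Preprint, 2025.
- [TWZ25] E. Tang, J. Wright, M. Zhandry. Conjugate queries can help. Preprint, 2025.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
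- [Wat18] J. Watrous. *The Theory of Quantum Information*. Cambridge, 2018.
- [Wit75] H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.
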